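\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\pr}{\mathit{Pr}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{A Counting Approach to Compiling Latent-Tree Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, and a correction, of the theorem of Shih, Choi and Darwiche on compiling latent-tree classifiers into Ordered Decision Diagrams (ODDs). For $n$ variables with at most $b$ values each, the theorem asserts size $O(b^{3n/4})$ and time $O(nb^{3n/4})$. Our proof bounds each level of the diagram directly and sums a geometric series. It gives both bounds, for any $b$, when the latent variables have at most three values, and it lowers the exponent to $2n/3$ when they are binary. Some restriction is unavoidable: as printed, the theorem is false for every $b\ge4$. For latent variables with $k$ values, we show that the right exponent is $kn/(k+1)$.
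\end{abstract}

\section{Introduction}

Many questions about the decisions of a classifier become easy once the classifier has been compiled into an Ordered Decision Diagram (ODD). \citet{SCD18} built a method for explaining Bayesian network classifiers on this fact. The method is only as efficient as the compilation, and their main guarantee, Theorem~1 of their paper, addresses that cost. It asserts that their algorithm turns a latent-tree classifier with $n$ variables, each having at most $b$ values, into an ODD of size $O(b^{3n/4})$, and that time $O(nb^{3n/4})$ suffices to obtain this ODD. We call this assertion the \emph{$3/4$ bound}.

The original proof follows a run of the algorithm, which reads the features in blocks. It bounds the diagram between blocks, controls its growth across a block by a loop invariant with two cases, and then uses a separate argument to remove a factor of $n$.

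Our proof rests on one observation: \emph{at any level of the diagram, we can afford to fix the part of the current block that has been read.} This part is never longer than the unread part of the instance. Once it is fixed, all other observations act on the decision through a single node of the tree. Each level can therefore be counted on its own, with no invariant, and no factor of $n$ arises.

The count also shows that the number of values of that node matters. The $3/4$ bound holds when latent variables have at most three values, and it fails when they may have four. The printed statement is thus true exactly for $b\le3$. We prove it for these $b$, refute it for the others, and give a replacement that covers all of them.

Section~\ref{sec:background} recalls the classifiers and the diagram to be analyzed. Section~\ref{sec:upper} presents the count and the resulting bounds, and Section~\ref{sec:lower} presents the counterexample. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes. Proofs appear in Appendix~\ref{sec:proofs}.

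\section{Compiling Latent-Tree Classifiers}\label{sec:background}

\subsection{Latent-Tree Classifiers}

We work with a Bayesian network on a rooted tree with $n$ nodes. The root is a binary \emph{class} variable $C$ with positive value $c$. The $m<n$ leaves are the \emph{features}, and the other nodes are \emph{latent}. Every variable has at most $b$ values, and every internal node has at most $k$ values, where $2\le k\le b$. Such a network, with a threshold $T$, is a \emph{latent-tree classifier}.

\begin{definition}[Decision Function]
The \underline{decision function} $f$ of the classifier assigns $1$ to an instantiation $\bx$ of the features if
\[
\pr(c,\bx)-T\cdot\pr(\bx)\ \ge\ 0,
\]
and assigns $0$ otherwise.
\end{definition}

This is the test $\pr(c\mid\bx)\ge T$, written so that it is also defined when $\pr(\bx)=0$.

\subsection{Ordered Decision Diagrams}

An ODD reads the features in a fixed order. Each of its internal nodes tests a feature and has an edge for each value, and each sink carries a decision. Its \emph{size} is its number of nodes. We number levels from the bottom: at \emph{level $t$}, there are $t$ features left to read.

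\begin{definition}[Subfunction]
A \underline{subfunction} at level $t$ is a function of the last $t$ features that results from $f$ by fixing the first $m-t$.
\end{definition}

The compiler of \citet[Algorithm~2]{SCD18} adds one level at a time and merges the nodes that represent the same subfunction. Its output, which we call the \emph{compiled ODD}, has one node for each subfunction at each level. It is determined by $f$ and the feature order.

\subsection{The Feature Order}

The compiler keeps a current node $R$, initially the root, and repeats the following step while $R$ has an unprocessed child.
\begin{itemize}
\item If only one child of $R$ is unprocessed, and it is internal, make it the current node.
\item Otherwise, take an unprocessed child of $R$ whose subtree has the fewest leaves. Read these leaves in any order, and mark the child as processed.
\end{itemize}
We call the leaves read in one step a \emph{block}, and we call $R$ its \emph{pivot}. All our results hold however ties are broken and however each block is ordered.

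\section{Counting Subfunctions}\label{sec:upper}

Consider a level $t\ge1$, and let $R$ be the pivot of the block containing the next feature. The feature order falls into three parts:
\[
\underbrace{\ \text{earlier blocks}\ }_{\bU}\quad
\underbrace{\ \text{read features of this block}\ }_{\bY}\quad
\underbrace{\ \text{the $t$ unread features}\ }_{\bZ}.
\]
Since the compiler reads smaller subtrees first, $|\bY|\le t$.

Suppose for the moment that $R$ is binary, and fix the values $\by$ of $\bY$. Sort the instantiations $\bz$ by the likelihood ratio that $\by\bz$ gives to the two values of $R$. Whatever was observed on $\bU$, the accepted $\bz$ form a prefix or a suffix of this list. There are at most $b^t$ lists, each of length at most $b^t$, so level $t$ has $O(b^{2t})$ nodes. It also has at most $b^{m-t}$ nodes, and the two bounds meet at $b^{2m/3}$.

When $R$ has $k$ values, the likelihood ratio becomes a vector, and the following standard fact takes the place of sorting.

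\begin{lemma}\label{lem:group}
Fix $k\ge2$, and let $\beta_1,\ldots,\beta_M\in\mathbb{R}^k$ be nonnegative. Define the \underline{pattern} of $\alpha\in\mathbb{R}^k$ as the set $\{j:\alpha\cdot\beta_j\ge0\}$. Any $L$ vectors $\alpha$ can be divided into $O(M^{k-1})$ groups, each with a common pattern, in time $O((L+M^{k-1})\log(L+M))$.
\end{lemma}

Level $t$ now has $b^t\cdot O(b^{(k-1)t})=O(b^{kt})$ nodes, which gives our main result.\footnote{Time counts arithmetic operations and comparisons. We treat $b$ as a constant in time bounds, as does the original proof when it counts $\log b^{3n/4}$ as $O(n)$. With $b$ explicit, our time is $O(n\,b^{km/(k+1)}\,b\log b)$. If the tree has a latent variable, then $m\le n-2$, and this is within the stated bound with a constant depending only on $k$. The constant in the size bound always depends only on $k$.}

\begin{theorem}\label{thm:upper}
Fix $k\ge2$. Suppose that a latent-tree classifier has $n$ variables with at most $b$ values each, and that its internal nodes have at most $k$ values. Then its compiled ODD has size $O(b^{kn/(k+1)})$ and can be constructed in time $O(nb^{kn/(k+1)})$.
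\end{theorem}

Taking $k=3$ and $k=2$ yields the following.

\begin{corollary}\label{cor:main}
The $3/4$ bound holds whenever the latent variables have at most three values, and in particular whenever $b\le3$. If they are binary, the size is $O(b^{2n/3})$ and the time is $O(nb^{2n/3})$.
\end{corollary}

The proof of Corollary~\ref{cor:main} is self-contained, since we prove Lemma~\ref{lem:group} from scratch for $k\le3$. We cite a point-location result only for $k\ge4$.

\section{More on Multi-Valued Latent Variables}\label{sec:lower}

The dependence on $k$ in Theorem~\ref{thm:upper} is real. A pivot with $k$ values can carry $k-1$ independent numbers, and a partly read block can carry one more. If the unread features are able to ask about any of these numbers, the ODD has to remember them all.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $b\ge\max(k,3)$. For infinitely many $n$, there is a classifier as in Theorem~\ref{thm:upper} whose compiled ODD has size $\Omega(\gamma^n)$, where
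\[
\gamma=\bigl(b^{k-1}(b-1)\bigr)^{1/(k+1)}.
\]
\end{theorem}

For example, $k=b=4$ gives $\gamma=192^{1/5}>2.86$, whereas $b^{3/4}<2.83$. In general, for $k=4$, the inequality $\gamma>b^{3/4}$ is equivalent to $(b-1)^4>b^3$, which holds for all $b\ge4$. Hence \emph{the $3/4$ bound, as printed, is false for every $b\ge4$.} Moreover, $\log_b\gamma$ tends to $k/(k+1)$ as $b$ grows, so no smaller exponent in Theorem~\ref{thm:upper} works for all $b$. Like the $3/4$ bound itself, these statements concern the compiler's feature order. We make no claim about other orders.

The gap in the original proof is its assertion that a merged level at depth $i$ has at most $b^{n-i}$ nodes. Between blocks, this is correct up to a constant factor if the pivot is binary. Our construction violates it for every $k\ge3$. Thus the case of three values, where the $3/4$ bound is true, is not covered by that proof either.

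\section{Related Work}\label{sec:related}

The compiler and its feature order are due to \citet{SCD18}, whose argument is the only earlier one that we know for the $3/4$ bound. For binary pivots, the two counts compare as follows. Theirs allows $b^{|\bY|+t}$ nodes at the start of the block and multiplies by $b^{|\bY|}$ while $\bY$ is read, so it pays for $\bY$ twice. By fixing $\bY$ first, we pay for it once. This step is what we add to the upper bound.

Bounding each level from both ends and summing is the method of \citet{CD03} for naive Bayes classifiers; see also \citet{HTKY97} on threshold functions. Our count for $k=2$ is essentially Theorem~2.2 of Chan and Darwiche, although we sort where they propagate equivalence intervals. They also anticipated regions of higher dimension for multi-valued classes. \citet{SCD19} compile general networks using variables that separate the features, and the inner-product form in our Equation~\eqref{eq:split} appears in the multi-class compiler of \citet{ZD26}. \citet{CT20} obtain diagrams of polynomial size for classifiers of bounded treewidth by allowing errors.

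The tools in Lemma~\ref{lem:group} are classical: see \citet{Cover65} for the number of patterns and \citet{BO79} for the sweep. The final reduction of the diagram is that of \citet{Bryant86}. Our counterexample combines integer comparison with a selector, two familiar sources of lower bounds for fixed orders \citep{Wegener00}.

\section{Conclusion}\label{sec:conclusion}

We analyzed the compilation of latent-tree classifiers through one estimate: a level with $t$ unread features has $O(b^{kt})$ nodes. The estimate proves the $3/4$ bound for latent variables with up to three values and improves it for binary ones. We also showed that the bound fails beyond three values, and that $k/(k+1)$ is the best exponent valid for all $b$.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Discard each $\beta_j$ that is zero, and scale the others to have coordinate sum $1$. Then $\alpha\cdot\beta_j$ is an affine function of the first $k-1$ coordinates of $\beta_j$.

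\emph{Case $k=2$.} Sort the $\beta_j$ by their first coordinate $p_j$. Each pattern is a prefix or a suffix of this list and is found by binary search. This gives at most $2(M+1)$ groups.

\emph{Case $k=3$.} Let $p_j,q_j$ be the first two coordinates. Tests $\alpha\cdot\beta_j\ge0$ that do not involve $q_j$ are handled as above. Every other test has the form $\pm(q_j+ap_j)\ge\theta$, so it selects a prefix or a suffix of the list sorted by $q_j+ap_j$. Sort the tests by $a$, maintain the list as $a$ increases from $-\infty$, and do the binary search for each test when its $a$ is reached.

The list starts in order of decreasing $p_j$, with ties in order of increasing $q_j$. A heap holds the crossing times of the adjacent pairs whose left member has the larger $p_j$. We always swap a pair with the earliest time, which keeps the list sorted even when times coincide. Each pair swaps at most once, at cost $O(\log M)$. A swap changes just one prefix and one suffix, and we open a new group for each of the two. In all there are $O(M^2)$ groups.

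\emph{Case $k\ge4$} (not needed for Corollary~\ref{cor:main}). For fixed $d$, an arrangement of $M$ hyperplanes in $\mathbb{R}^d$ has $O(M^d)$ faces, and after $O(M^d)$ preprocessing the face containing a given point can be found in time $O(\log M)$ \citep{Chazelle93}. Scale each nonzero $\alpha$ by a positive factor so that its first nonzero coordinate is $\pm1$. It then lies in one of $2k$ affine spaces of dimension $k-1$. In each space, group the vectors by their face in the arrangement given by the equations $\alpha\cdot\beta_j=0$. Zero vectors form one more group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Size.} Take a level $t\ge1$, with $R,\bU,\bY,\bZ$ as in Section~\ref{sec:upper}. If $\bY$ is nonempty, the child of $R$ being read is internal. The compiler did not move to it, so $R$ has another unprocessed child. That child has at least as many leaves, all of them in $\bZ$. Hence $|\bY|\le t$.

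The features in $\bY\cup\bZ$ are exactly the leaves in the unprocessed subtrees of $R$. Given $R$, they are independent of $C$ and $\bU$. Summing over the values $r$ of $R$, we get
\begin{equation}\label{eq:split}
\pr(c,\bu\by\bz)-T\cdot\pr(\bu\by\bz)
=\sum_r\ \underbrace{\bigl(\pr(c,r,\bu)-T\cdot\pr(r,\bu)\bigr)}_{\alpha_r(\bu)}\ \underbrace{\pr(\by\bz\mid r)}_{\beta_r(\by\bz)}.
\end{equation}
For fixed $\by$, the subfunction of $\bu\by$ is therefore determined by the pattern of $\alpha(\bu)$ on the at most $b^t$ vectors $\beta(\by\bz)$. By Lemma~\ref{lem:group}, there are $O(b^{(k-1)t})$ patterns. There are at most $b^t$ choices of $\by$, so level $t$ has $O(b^{kt})$ nodes. It also has at most $b^{m-t}$ nodes, and level $0$ has at most two. With $B=b^{km/(k+1)}$, the size is at most
\begin{equation}\label{eq:sum}
\sum_{t\le m/(k+1)}O(b^{kt})\ +\sum_{t>m/(k+1)}b^{m-t}\ =\ O(B),
\end{equation}
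since both series are geometric.

\emph{Time.} Carry out this count from the top down. Store with each node one partial instance that reaches it, and form the next level by extending these instances in all ways. While $t>m/(k+1)$, merge nothing. At each later level $t\ge1$, apply Lemma~\ref{lem:group} to the new nodes that share a value $\by$, and merge each group into one node. At level $0$, evaluate $f$ to choose the sinks.

By \eqref{eq:sum}, we keep $O(B)$ nodes, and so we create $O(bB)$. The terms $M^{k-1}$ in the calls to the lemma total $O(B)$ by the first series in \eqref{eq:sum}, which also bounds the number of vectors $\beta$. Each vector $\alpha$ or $\beta$, and each value of $f$, costs $O(n)$ by summing out the tree from its leaves. Each logarithm in the lemma is $O(n)$. The total time is thus $O(nB)$.

Finally, go through the levels from the bottom up, sorting each level by lists of children and merging the nodes with equal lists. This takes time $O(nB)$ and leaves one node per subfunction, which is the compiled ODD. Since $m<n$, both bounds follow.
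\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s\ge2$, and let $i$ range over $0,\ldots,s-1$. The class $C$ has one child $R$, with values $0,\ldots,k-1$. The children of $R$ are:
\begin{itemize}
\item leaves $U_{j,i}\in\{0,\ldots,b-1\}$, for $j=1,\ldots,k-1$;
\item a node $H\in\{0,1\}$, whose children are $s$ leaves $Y_i\in\{-\infty,0,\ldots,b-2\}$;
\item a node $R'\in\{0,\ldots,k-1\}$, whose children are $s$ leaves $Z_i\in\{0,\ldots,b-1\}$ and one leaf $J\in\{1,\ldots,k-1\}$.
\end{itemize}
Thus $n=(k+1)s+5$. We read the features as the digits of numbers
\[
u_j=\sum_i b^iU_{j,i},\qquad y=\sum_i(b-1)^iY_i,\qquad z=\sum_i b^iZ_i.
\]
Let the joint distribution be proportional to the product of the edge weights below. Here $[\cdot]$ is $1$ if its condition holds and $0$ otherwise, and $2^{-\infty}=0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l}
edge & weight\\\hline
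$C,R$ & $[\,C=c\iff R\ne0\,]$\\
$R,R'$ & $[\,R=R'\,]$\\
$R,H$ & $[\,R=0\text{ or }H=0\,]$\\
$R',J$ & $[\,R'=0\text{ or }R'=J\,]$\\
$R,U_{j,i}$ & $2^{b^iU_{j,i}}$ if $R=j$, and $1$ otherwise\\
$H,Y_i$ & $2^{(b-1)^iY_i}$ if $H=1$, and $1$ otherwise\\
$R',Z_i$ & $2^{b^iZ_i}$ if $R'=0$, and $1$ otherwise
\end{tabular}
\end{center}
A distribution that factors over the edges of a tree is a Bayesian network on that tree, so this is a latent-tree classifier. We take $T=1/2$.

Given the features, only $R=J$ and $R=0$ have nonzero weight. The first forces the positive class and has weight $2^{u_J}$. The second forces the negative class and has weight $2^z(1+2^y)$. Therefore
\[
f=1\iff
\begin{cases}
z\le u_J & \text{if } y=-\infty,\\
z\le u_J-y-1 & \text{otherwise.}
\end{cases}
\]

The subtrees of $R$ have $1$, $s$ or $s+1$ leaves. So the compiler reads all the $U_{j,i}$, then all the $Y_i$, and then the rest. Stop just before the last of the $Y_i$ is read, and call that feature $Y_\ell$. Consider the partial instances in which no $Y_i$ is $-\infty$ and every $u_j$ is at least $(b-1)^s$. Each of them can be recovered from its subfunction:
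\begin{enumerate}
\item With $Y_\ell=-\infty$ and $J=j$, the largest accepted $z$ is $u_j$.
\item With $Y_\ell=0$ and $J=1$, the largest accepted $z$ is $u_1-y-1$, which is nonnegative since $y<(b-1)^s$. This determines $y$, and hence the other $Y_i$.
\end{enumerate}
These partial instances therefore reach distinct nodes, and their number is
\[
\bigl(b^s-(b-1)^s\bigr)^{k-1}(b-1)^{s-1}
=\Omega\Bigl(\bigl(b^{k-1}(b-1)\bigr)^s\Bigr)=\Omega(\gamma^n).\qedhere
\]
\end{proof}

We add two remarks on this construction. First, at depth $ks$, which lies between blocks, the partial instances with $y=-\infty$ give $b^{(k-1)s}$ subfunctions. For $k\ge3$ and large $s$, this exceeds the bound $b^{n-ks}=b^{s+5}$ used in the original proof. Second, zero parameters are not essential. Every instance has positive probability, so we can lower $T$ slightly to remove ties and then perturb all parameters to positive values, without changing $f$.

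\end{document}
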